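# Preserve the Target and the Sharpness: Lossless Outcome Compression of Optimal Size for Instrumental Variable Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-preserving compression of the outcome in an instrumental-variable (IV) model is known to give an outer bound on the identified set, and this bound can be far from sharp. We show that the loss can be avoided. For an instrument with $K$ values, a treatment with $J$ values, any polyhedral restriction on treatment responses and any mean target, every compatible observed law has a compression with exactly the same identified set. The number of retained states depends only on $K$ and $J$. For fixed $K$, $J$ and restriction, the compression is computable in time linear in the original support size. We also determine the optimal size: preserving one sharp bound on an average treatment effect requires exactly $2(K!)^J$ states in the worst case, which is eight for a binary instrument and treatment. The size bound extends to bounded continuous outcomes. Finally, we give a compression to $m$ states that requires no optimization and serves all targets and response restrictions at once. Its error is $O(m^{-2})$ uniformly in the support and the law, and this rate is optimal.

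## 1 The problem: must a smaller outcome space give wider bounds?

When an IV design does not determine a causal effect, the analyst reports every value that the data and assumptions permit (Manski, 1990). For discrete variables, the endpoints of this sharp set solve linear programs (LPs) over response types (Balke & Pearl, 1997). The programs grow with the number $n$ of outcome values, and closed-form solutions need exponentially many terms in $n$ (Boushehrian et al., 2026).

Mirzanejad (2026) proposed shrinking the outcome space with a mean-preserving stochastic kernel $T$. Theorem 1 of that paper shows that $T$ preserves potential-outcome means and treatment responses, so that

$$\mathcal I_\theta(p)\subseteq\bar{\mathcal I}_\theta(Tp).\tag{1}$$

Here $p$ is the observed law, $\theta$ is the target, and the bar marks the compressed model. Theorem 5 of the same paper shows that an arbitrarily narrow bin can turn a point-identified effect into an interval of width one. Its refinement procedure guarantees equality only when all $n$ values have been restored. This leaves a basic question:

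> *Can (1) be made an equality with a number of states independent of $n$, and how many states are needed?*

It can. The construction groups outcomes by the constraints that bind at them in the dual LP. These groups need not be intervals of the outcome scale.

**Contributions.** **(i) Lossless lift.** We strengthen (1) to equality, with size independent of $n$ and a linear-time construction (Theorem 1). **(ii) Exact size.** The worst-case number of states for one bound on an average treatment effect (ATE) is $2(K!)^J$ (Theorem 3). **(iii) One compression for all questions.** An explicit binning rule has uniform error $O(m^{-2})$ over all mean targets and response restrictions (Theorem 4). The exponent cannot be improved (Theorem 5), and the rule must depend on the data (Proposition 6).

**Operational significance.** The kernel of Theorem 1 is a small exact summary for a specified question. The kernel of Theorem 4 can be applied before the question is chosen.

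## 2 Related work and novelty boundary

**IV bounds.** The closest work is Mirzanejad (2026), whose model, product lift and inclusion (1) we use. Its positive error bounds involve instance-dependent Lipschitz constants of the original dual solution. Explicit sharp bounds for general outcomes are known in particular models: binary instrument and treatment (Kitagawa, 2021), latent-index selection (Tan et al., 2026), and sample selection (Semenova et al., 2026). Song et al. (2024) characterize the categorical IV model by inequalities. Bai et al. (2024) and Kolesár et al. (2026) treat continuous outcomes through sequences of partitions and conservative discretization, respectively. We know of no earlier determination of the size of a lossless outcome kernel.

**Aggregation and quantization.** In stochastic programming, scenarios that share an optimal dual solution can be merged without loss (Song & Luedtke, 2015; Ramirez-Pico & Moreno, 2022; Forcier & Leclère, 2022). Our upper bound adapts this idea. Here merging alone would change outcome values, so we combine it with barycentric splitting (Pagès & Wilbertz, 2012) along edges of a dual polyhedron. Section 4 uses the basis decomposition of Walkup & Wets (1969). The linear running time comes from Zemel (1984).

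**Polyhedral combinatorics.** Derks & Kuipers (2002) showed that the core of a $K$-player game has at most $K!$ vertices, and Lemma 7 is a variant of their bound. Our lower bound combines the marginal vectors of convex games (Shapley, 1971) with a triangulation of the cube due to Stanley (1977). These tools are classical. The new results are the compression theorems and their matching lower bounds.

## 3 Lossless compression for finite IV models

Let $Z\in[K]=\{1,\dots,K\}$ and $D\in\{0,\dots,J-1\}$, with $K,J\ge2$. The outcome has $n$ states $y$ with numerical values $g_y$, scaled so that $\min g=0$ and $\max g=1$.

A latent law is a joint distribution of potential outcomes $(Y_d)_d$ and potential treatments $\mathbf D=(D_z)_z$. We assume consistency, exclusion and random assignment. The law $\pi$ of $\mathbf D$ must lie in a given set $\Pi$. For example, permitting only the response types in a class $\mathcal R$ makes $\Pi$ a simplex.

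Write $p_{ydz}=\Pr(Y=y,D=d\mid Z=z)$ and $p_{yd}=(p_{ydz})_z\in\mathbb R_+^K$. The law $p$ is *compatible* if some permitted latent law produces it. A target is $\theta=\sum_d\alpha_d\,\mathbb E[g_{Y_d}]$ with $\alpha\ne0$; an intercept would play no role. Its identified set is $\mathcal I_\theta(p)$, with upper endpoint $U_\theta(p)$. The ATE has $\alpha_1=1$, $\alpha_0=-1$ and all other coefficients zero.

A *kernel* with $m$ states is a column-stochastic matrix $T\in\mathbb R^{m\times n}$ together with values $r\in\mathbb R^m$ satisfying $r^TT=g^T$. It acts by $(Tp)_{ad}=\sum_yT_{ay}p_{yd}$. Two states may have the same numerical value, which does not affect (1).

A kernel is *barycentric* if it partitions the outcomes into bins, retains the smallest and largest member of each bin, and splits every member between these two so as to preserve its value. Bins need not be contiguous. When the $g_y$ are distinct, a barycentric kernel retains distinct original values and meets every requirement of Mirzanejad's Theorem 1.

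**Theorem 1 (Lossless lift).** *Let $\Pi$ be a polytope, $p$ a compatible law and $\theta_1,\dots,\theta_H$ targets. Suppose that $s_+$ of their $HJ$ coefficients are positive and $s_-$ are negative, and put $s=\max(s_+,1)+\max(s_-,1)$.*

*(i) Some kernel with $m\le s\,(K!)^{HJ}$ states, values in $[0,1]$ and at most two nonzero entries per column satisfies $\bar U_{\theta_k}(Tp)=U_{\theta_k}(p)$ for every $k$. In particular, taking the two targets $\theta$ and $-\theta$ gives*

$$\boxed{\mathcal I_\theta(p)=\bar{\mathcal I}_\theta(Tp)\quad\text{with}\quad m\le 2J\,(K!)^{2J}.}$$

*(ii) If the $g_y$ are distinct, the kernel can be taken barycentric, at the cost of a factor $2K+3$ in the size bound.*

*(iii) For fixed $K,J,H$ and $\Pi$, either kernel can be computed in $O(n)$ arithmetic operations.*

**Corollary 2 (Separate kernels and continuous outcomes).** *(i) If each treatment may have its own kernel, $2K!$ states per treatment suffice to preserve one endpoint. (ii) Suppose that outcomes range over $[0,1]$ with an arbitrary compatible law. Then a measurable mean-preserving kernel with at most $s(K!)^{HJ}$ states preserves the suprema of all $H$ targets.*

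**Why the theorem holds.** An optimal dual solution assigns each outcome a point $(g_y,\lambda_y)$. All these points lie in one polyhedron whose dimension and number of constraints do not depend on $n$. We write each point as a convex combination of vertices and use the weights as a column of $T$. The first coordinate of this identity says that $T$ preserves means. The other coordinates give a dual solution of the compressed problem with the original objective value. A volume argument in the unit cube then counts the vertices. Appendices A.1–A.3 contain the proof, and Appendix A.6 treats continuous outcomes.

### 3.1 Why the factorial size is necessary

For one ATE endpoint, Theorem 1 has $H=1$ and $s=2$. The resulting bound is attained.

**Theorem 3 (Exact worst-case size).** *Let $K,J\ge2$, and let $\mathcal R$ consist of the response types that use at most one treatment other than $0$. There is a compatible law on $2(K!)^J$ distinct outcome values for which every kernel with fewer states strictly increases the upper ATE bound. Hence the worst-case number of states needed to preserve that bound is exactly*

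$$2\,(K!)^J.$$

For $J=2$, the class $\mathcal R$ contains every response type, so the theorem concerns the unrestricted IV model. The lower bound covers all kernels, including those with dense columns or with values outside the original support. Reflecting the outcome gives the same result for the lower endpoint.

**Proof mechanism.** We choose a quadratic function on $\{0,1\}^K$ whose upper and lower envelopes both have $K!$ pieces. It defines a dual polyhedron with $2(K!)^J$ vertices, and we make each vertex an outcome. Complementary slackness then prevents any two outcomes from sharing a compressed state. See Appendix A.4.

**Complexity.** Computing the kernel of Theorem 1 also computes the bound, so it is a summary of a solved problem. The kernel depends on $p$. It therefore does not give one short formula valid for all laws, which Boushehrian et al. (2026) rule out.

## 4 What is lost when the question is not known in advance

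We now seek a kernel that depends on neither $\theta$ nor $\Pi$. Throughout this section the $g_y$ are distinct and increasing.

The linear hyperplanes spanned by vectors in $\{0,1\}^K$ cut $\mathbb R_+^K$ into finitely many closed full-dimensional cones, called *chambers*. Let $\kappa_K$ be their number. For $K=2$ there are two, $\{v_1\ge v_2\}$ and $\{v_1\le v_2\}$. The *signature* of an outcome $y$ lists, for each $d$, a chamber containing $p_{yd}$. Ties are broken arbitrarily.

**Binning rule.** Fix an integer $N\ge1$.

1. Compute the masses $w_y=K^{-1}\sum_{d,z}p_{ydz}$ and the scores $\Psi_y=g_y+\sum_{y'<y}w_{y'}\in[0,2]$.
2. Divide $[0,2]$ into $2N$ intervals of length $1/N$. Outcomes whose scores lie in the same interval form a *group*.
3. Divide each group into bins by signature, and let $T_N$ be the resulting barycentric kernel.

This takes $O(n)$ operations for fixed $K,J$ and retains at most $4N\kappa_K^J$ values. Write $d_{\rm H}$ for Hausdorff distance.

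**Theorem 4 (Uniform rates).** *Let $T$ be a barycentric kernel each of whose bins has a single signature and diameter at most $\Delta$.*

*(i) A response law $\pi$ is compatible with $Tp$ if and only if it is compatible with $p$.*

*(ii) For every target and every set $\Pi$ compatible with $p$, convex or not,*

$$d_{\rm H}\big(\mathcal I_\theta(p),\bar{\mathcal I}_\theta(Tp)\big)\le\frac{K-1}{4}\,\|\alpha\|_\infty\,\Delta .$$

*(iii) For every such target and $\Pi$,*

$$d_{\rm H}\big(\mathcal I_\theta(p),\bar{\mathcal I}_\theta(T_Np)\big)\le\frac{(K-1)\,K!}{16N^2}\,\|\alpha\|_1 .$$

Part (i) says that compression hides no violation of the IV model or of a response restriction. Part (ii) gives the mesh-only rate that fails for bins chosen without regard to signatures. Part (iii) gives error $O(m^{-2})$ with $m$ states, with an exponent independent of $K$ and $J$.

**Theorem 5 (The quadratic rate is optimal).** *Let $K=J=2$ and let $\theta$ be the mean of the treated outcome. For every $n\ge2$ there is a law $p$ such that, for every kernel with $m<n$ states, some compatible restriction $\Pi=\{\pi\}$ has*

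$$\bar U_\theta(Tp)-U_\theta(p)\ge\tfrac1{16}\big(m^{-2}-n^{-2}\big).$$

**Proposition 6 (The kernel must depend on the data).** *In the unrestricted model with $K=J=2$, fix any kernel with $m<n$. There is a compatible law whose ATE is point identified and whose compressed interval has width at least one.*

Appendix A.5 proves these three results.

## 5 Illustration

The counterexample of Mirzanejad (2026, Theorem 5) has support $(0,\varepsilon/2,\varepsilon,1)$. In each arm, half of the units are treated and have outcome $1$. The untreated outcome equals $\varepsilon/2$ in the first arm and is uniform on $\{0,\varepsilon\}$ in the second. These supports are disjoint, so there are no never-takers and hence no always-takers. The ATE is identified as $1-\varepsilon/2$.

The contiguous bins $\{0,\varepsilon/2,\varepsilon\}$ and $\{1\}$ retain three values and give an interval of width one. The bins $\{0,\varepsilon,1\}$ and $\{\varepsilon/2\}$ respect signatures and also retain three values. Under this second compression, the untreated supports are $\{\varepsilon/2\}$ and $\{0,1\}$. They remain disjoint, and the identified set remains $\{1-\varepsilon/2\}$.

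## 6 Discussion and conclusion

For mean targets, the number of outcome states needed for sharp IV bounds is controlled by the instrument and the treatment, however fine the outcome scale. With a binary instrument and treatment, eight states always suffice for either ATE bound, and seven do not.

The exact count concerns one endpoint. For a single kernel preserving both ATE endpoints, we locate the worst case between $2(K!)^J$ and $4(K!)^{2J}$ and leave its value open. For $J\ge3$, our lower bound uses a restricted response class. The constants grow quickly with $K$ and $J$, which Theorem 3 shows is unavoidable for lossless compression. All results concern a given observed law; we make no claim about the width of confidence intervals and report no experiments.

## A Complete proofs

We identify $S\subseteq[K]$ with its indicator vector $1_S$ and write $\lambda(S)=\lambda\cdot1_S$.

### A.1 The marginal program and its dual

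Let $S_d=\{z:D_z=d\}$, $\pi_{dS}=\Pr(S_d=S)$ and $x_{ydS}=\Pr(Y_d=y,S_d=S)$. Every latent law producing $p$ satisfies

$$x\ge0,\qquad \sum_Sx_{ydS}1_S=p_{yd},\qquad \sum_yx_{ydS}=\pi_{dS},\tag{2}$$

and has target $\sum_{y,d,S}\alpha_dg_yx_{ydS}$.

Conversely, let $(x,\pi)$ satisfy (2). Draw $\mathbf D\sim\pi$ and then, independently for each $d$, set $Y_d=y$ with probability $x_{ydS_d}/\pi_{dS_d}$. This latent law has marginals $x$ and produces $p$. So the identified set is the range of the target over (2) with $\pi\in\Pi$.

In these coordinates the product lift is $\bar x_{adS}=\sum_yT_{ay}x_{ydS}$. It is feasible for $Tp$ with the same $\pi$ and the same target, which proves (1).

Let $\Pi$ be a polytope and put $h(b)=\max_{\pi\in\Pi}\big(-\sum_{d,S}b_{dS}\pi_{dS}\big)$. LP duality gives

$$U_\theta(p)=\inf_{\lambda,b}\ \sum_{y,d}\lambda_{yd}\cdot p_{yd}+h(b)\tag{3}$$

subject to

$$\lambda_{yd}(S)\ge\alpha_dg_y+b_{dS}\qquad\text{for all }y,\ d\text{ and }S\subseteq[K].\tag{4}$$

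The dual is always feasible. Its infimum is attained if $p$ is compatible and equals $-\infty$ otherwise. Feasible primal and dual solutions are both optimal exactly when $\pi$ attains $h(b)$ and (4) is tight wherever $x_{ydS}>0$. These facts do not use the normalization of $g$, so they also apply to any compressed model.

We also need continuity. The feasible set of (2) is bounded. By Hoffman's (1952) error bound, it is Lipschitz in $p$, in Hausdorff distance, on the closed set of compatible laws. Hence $U_\theta$ is jointly continuous in the outcome values and in the compatible law.

### A.2 Counting vertices and edges

For a real function $f$ on the subsets of $[K]$, define

$$Q(f)=\{(u,\lambda):u+\lambda(S)\ge f(S)\ \ \forall S\},\qquad C(f)=\{\lambda:\lambda(S)\ge f(S)\ \ \forall S\neq\emptyset\}.$$

Neither polyhedron contains a line.

**Lemma 7.** *$Q(f)$ has at most $K!$ vertices and at most $(K+1)K!$ edges, counting unbounded edges. $C(f)$ has at most $K!$ vertices.*

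*Proof.* View a vertex $(u,\lambda)$ as the affine function $A(x)=u+\lambda\cdot x$. Its *cell* is the convex hull of the points $1_S$ whose constraints are tight. The tight rows $(1,1_S)$ have rank $K+1$, so the cell is full-dimensional.

Any other vertex $A'$ satisfies $A'\ge A$ on the cell of $A$. If the two cells had a common interior point, then $A$ and $A'$ would agree on an open set and be equal. So the cells have disjoint interiors.

Triangulate each cell using its own vertices. Each simplex has integer vertices, hence volume at least $1/K!$, and lies in $[0,1]^K$. There are therefore at most $K!$ simplices in total, and so at most $K!$ cells.

Every edge of $Q(f)$ has an endpoint. Its direction from that endpoint is an affine function that is nonnegative on the endpoint's cell and vanishes on a facet of it. Distinct edges at this endpoint give distinct facets. Each such facet contains a facet of one of the cell's simplices, so there are at most $(K+1)K!$ edges.

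Finally, reset $f(\emptyset)=0$. Then $\{0\}\times C(f)$ is a face of $Q(f)$. ∎

We use the following observation twice.

**Lemma 8.** *Let $\alpha\ne0$ be a scalar and put $C(t)=C(f+\alpha t)$. Suppose that $\lambda$ is a vertex of $C(t)$ and that $(-\alpha t,\lambda)$ lies in $Q(f)$ but is not a vertex of it. Then there is $\nu$ such that $\lambda\pm\epsilon\nu\in C(t\pm\epsilon)$ for all small $\epsilon>0$.*

*Proof.* The tight rows $(1,1_S)$ have a nonzero null vector. Its first coordinate is nonzero because the tight vectors $1_S$ span $\mathbb R^K$. Scale it to $(-\alpha,\nu)$. Then $\nu(S)=\alpha$ for every tight $S$, so tight constraints stay tight. The others stay satisfied for small $\epsilon$. ∎

### A.3 Proof of Theorem 1 and Corollary 2(i)

**The dual polyhedron.** Take an optimal dual solution for each target. Call a pair $i=(k,d)$ of a target and a treatment a *block*. There are $B=HJ$ blocks, each with a coefficient $\alpha_i$, a set function $b_i$ and vectors $\lambda_{yi}$.

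For $S=\emptyset$, constraint (4) says that $b_{i\emptyset}\le-\max(\alpha_i,0)$. Since $h$ is nonincreasing, we may assume equality. The constraint $0\ge\alpha_it+b_{i\emptyset}$ then holds for every $t\in[0,1]$. Define

$$C_i(t)=C(b_i+\alpha_it),\qquad P=\{(t,\lambda_1,\dots,\lambda_B):0\le t\le1,\ \lambda_i\in C_i(t)\ \ \forall i\}.$$

By optimality, $\lambda_{yi}$ minimizes $\lambda\cdot p_{yd}$ over $C_i(g_y)$. We may take it to be a vertex of that polyhedron.

Put $W_y=(g_y,(\lambda_{yi})_i)$. This point is a vertex of the slice of $P$ at $t=g_y$. Hence it is either a vertex of $P$ or an interior point of an edge along which $t$ varies. Call such edges *slanted*. They are bounded because $t$ is bounded.

**A sufficient condition.** Suppose that $T$ is column stochastic and

$$W_y=\sum_aT_{ay}\,(r_a,\bar\lambda_a)\quad\text{for every }y,\qquad\text{with all }(r_a,\bar\lambda_a)\in P.\tag{5}$$

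The first coordinate gives $r^TT=g^T$, so $T$ is a kernel. For each target, the corresponding blocks of $(\bar\lambda,b)$ are dual feasible in the compressed model, and

$$\sum_{a,d}\bar\lambda_{ad}\cdot(Tp)_{ad}=\sum_{y,d}\Big(\sum_aT_{ay}\bar\lambda_{ad}\Big)\cdot p_{yd}=\sum_{y,d}\lambda_{yd}\cdot p_{yd}.$$

Thus $\bar U_{\theta_k}(Tp)\le U_{\theta_k}(p)$, and (1) gives equality.

**Part (i).** Use the vertices of $P$ as states. Each $W_y$ is a convex combination of at most two of them, so (5) holds. It remains to count them.

At a vertex of $P$, each $\lambda_i$ is a vertex of $C_i(t)$. Say that the vertex is *anchored* at block $i$ if $\alpha_i\ne0$ and $(-\alpha_it,\lambda_i)$ is a vertex of $Q(b_i)$. By Lemma 7, there are at most $K!$ choices of such a pair $(t,\lambda_i)$, and then at most $K!$ choices in each other block. So at most $(K!)^B$ vertices are anchored at a given block. There are three cases.

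- If $0<t<1$, the vertex is anchored. Otherwise Lemma 8 gives directions $\nu_i$, with $\nu_i=0$ when $\alpha_i=0$, and the vertex can move within $P$ along both of $\pm(1,\nu_1,\dots,\nu_B)$.
- If $t=1$, the vertex is anchored at every block with $\alpha_i>0$. Indeed, the constraint for $\emptyset$ is then tight and raises the rank to $K+1$. If there is no such block, these vertices add at most $(K!)^B$ to the count.
- If $t=0$, the same argument applies to the blocks with $\alpha_i<0$.

The total is at most $s(K!)^B$. For the pair $\theta,-\theta$ we have $s\le2J$. Both identified sets are compact intervals, so equal endpoints give equal sets.

**Part (ii).** Put two outcomes in the same bin when their points $W_y$ lie in the interior of the same slanted edge. Outcomes located at vertices form singleton bins. Along a slanted edge, all coordinates are affine in $t$. The barycentric kernel therefore satisfies (5), with each retained outcome keeping its own point $W_y$.

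We now count slanted edges. In the interior of such an edge $e$, the tight sets are constant and each $\lambda_i$ is a vertex of $C_i(t)$. For $\alpha_i\neq0$, the point $(-\alpha_it,\lambda_i)$ thus moves along an edge $e_i$ of $Q(b_i)$. Let $I(e_i)$ be the interval of $t\in[0,1]$ for which $-\alpha_it$ is the first coordinate of a point of $e_i$. The $t$-range of $e$ is the intersection of these intervals. Its left end $t_-$ is therefore the left end of some $I(e_i)$, and we charge $e$ to that pair $(i,e_i)$.

All edges charged to $(i,e_i)$ have the same $t_-$. For small $\epsilon$, they meet the slice at $t_-+\epsilon$ in distinct vertices with the same $i$th block. There are at most $(K!)^{B-1}$ such vertices. By Lemma 7, the number of slanted edges is at most $s(K+1)(K!)^B$.

Each slanted edge retains at most two outcomes, and each vertex retains at most one. Hence $m\le(2K+3)s(K!)^B$.

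**Part (iii).** For one target, define

$$\phi_d(v,t)=\min_{\lambda\in C_d(t)}\lambda\cdot v=\max\Big\{\sum_{S\ne\emptyset}\xi_S(\alpha_dt+b_{dS}):\xi\ge0,\ \sum_{S\neq\emptyset}\xi_S1_S=v\Big\}.\tag{6}$$

Problem (3) is then the minimization of

$$\mathcal D(b)=h(b)+\sum_{y,d}\phi_d(p_{yd},g_y)\tag{7}$$

over the $J(2^K-1)$ variables $b_{dS}$ with $S\ne\emptyset$. Enumerating the bases in (6) and the vertices of $\Pi$ writes each summand as a maximum of boundedly many affine functions of $b$.

We use the following result of Zemel (1984), which solves the dual of the multidimensional linear multiple-choice knapsack problem. In fixed dimension, a sum of maxima of affine functions can be minimized with a number of arithmetic operations linear in the total number of those functions. This gives $b$ in $O(n)$ operations. The polyhedron $P$ then has bounded size, and each column of either kernel takes a bounded number of further operations. ∎

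**Corollary 2(i).** The program (2), its lift and the argument from (5) are unchanged if each treatment has its own outcome states and kernel. Apply part (i) to one block at a time. Then $B=1$ and $s=2$. ∎

### A.4 Proof of Theorem 3

We first allow repeated outcome values and remove the repetitions in Step 5.

**Step 1: a triangulation.** Consider the hyperplanes $x_i+\dots+x_j=k$ in $\mathbb R^K$, for $i\le j$ and integer $k$. Passing to partial sums is a unimodular change of coordinates. In the new coordinates, these hyperplanes divide each unit lattice cube according to the order of the fractional parts. Their cells are therefore lattice simplices of volume $1/K!$.

The original cube $[0,1]^K$ is bounded by hyperplanes of the family, so it is the union of exactly $K!$ such simplices $\tau$. We need two facts about them.

- A facet shared by two of these simplices lies in a hyperplane with $k\ge1$. This hyperplane misses the origin, so the facet's $K$ vertices are linearly independent.
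- Each face $\{x_l=1\}$ of the cube contains exactly $(K-1)!$ simplex facets. Indeed, the opposite vertex has height one, so each such facet has volume $1/(K-1)!$.

Put $c=K^{-4}$ and

$$f(x)=c\sum_{i\le j}(x_i+\dots+x_j)^2=x^TMx.$$

The symmetric matrix $M$ has positive entries. Define $F$ by replacing each square in this sum with

$$\psi(a)=\max_{k\in\mathbb Z}\{(2k+1)a-k(k+1)\}.$$

The $k$th piece attains the maximum exactly on $[k,k+1]$, and $\psi(a)=a^2$ at integers. Hence $F=f$ on $\{0,1\}^K$. Moreover, for each $\tau$,

$$F(x)\ge v_\tau\cdot x-t_\tau,\qquad\text{with equality exactly on }\tau.$$

Here $t_\tau=c\sum_{i\le j}k_{ij}(k_{ij}+1)$ for integers $0\le k_{ij}\le K-1$. Thus $0\le t_\tau<1$, and $t_\tau=0$ when $0\in\tau$.

**Step 2: the outcomes.** Put $\beta=2M1_{[K]}$ and

$$b_{0S}=f([K])-f(S^c)=\beta(S)-f(S),\qquad b_{1S}=f(S)-1,\qquad b_{dS}=f(S)\quad(d\ge2).$$

A type in $\mathcal R$ takes some treatment $d\ge1$ on a set $S$ and treatment $0$ on $S^c$. For every such type, $\sum_db_{dS_d}=f([K])-1$.

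We construct points $(t,\lambda_0,\dots,\lambda_{J-1})$ satisfying, for the ATE coefficients,

$$\lambda_d(S)\ge\alpha_dt+b_{dS}\qquad\text{for all }d,S.\tag{8}$$

Write $\lambda_0=\beta-v$. The constraints for $d=0$ become $f(S)\ge v(S)-t$. We use two families of solutions.

(a) For each $\tau$, take $(t,v)=(t_\tau,v_\tau)$. The tight sets are exactly the vertices of $\tau$.

(b) For each pair $(\tau,l)$ such that $\tau$ has a facet in $\{x_l=1\}$, take $t=1$ and $v=v_\tau+(1-t_\tau)1_{\{l\}}$. Then

$$v(S)-1=v_\tau(S)-t_\tau-(1-t_\tau)\mathbf 1\{l\notin S\}.$$

So the constraints hold, and the tight sets are exactly the vertices of that facet.

Each family has $K!$ members, and all $2K!$ solutions are distinct.

For $d\ge1$, the constraints read $\lambda_d(S)\ge f(S)-u$, where $u=1-t$ if $d=1$ and $u=0$ otherwise. Given a linear order $\prec$ on $[K]$ with first element $i_1$, set

$$\lambda_{d,i}=M_{ii}+2\sum_{j\prec i}M_{ij}-u\,\mathbf 1\{i=i_1\}.$$

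The slack at $S$ is

$$2\sum_{i\in S,\ j\notin S,\ j\prec i}M_{ij}+u\,\mathbf 1\{i_1\notin S\}\ \ge0.$$

The nonempty tight sets are exactly the initial segments of $\prec$. The empty set is tight when $u=0$.

Choosing one solution from (a) or (b), and one order for each $d\ge1$, gives $n=2(K!)^J$ distinct points $y=(t,\lambda)$. These are the outcome states, with values $g_y=t$.

Each point is the unique solution of the constraints of (8) that are tight at it, read as equations. In case (a), the $K+1$ vertices of $\tau$ determine $(t,v)$. In case (b), the constraint $(d,S)=(1,\emptyset)$ gives $t=1$, and the $K$ linearly independent vertices of the facet determine $v$. In both cases the initial segments then determine the remaining $\lambda_d$.

Also, every constraint $(d,S)$ is tight at some outcome. For $d=0$, every vertex of the cube is a vertex of some $\tau$. For $d\ge1$, every nonempty set is an initial segment of some order, and the empty set is tight when $t=1$.

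**Step 3: the law.** Let $\pi$ be uniform on $\mathcal R$. Given $\mathbf D$, draw each $Y_d$ independently and uniformly from the outcomes at which $(d,S_d)$ is tight. Let $p$ be the observed law.

Every $\pi_{dS}$ is positive. Hence $x_{ydS}>0$ exactly when $(d,S)$ is tight at $y$. Since $\sum_db_{dS_d}$ is constant on $\mathcal R$, the law $\pi$ attains $h(b)$. By complementary slackness, this latent law attains the upper ATE bound.

**Step 4: no state serves two outcomes.** Let $(T,r)$ be a kernel that preserves the upper bound. Then the lift of our latent law is optimal in the compressed model. Let $(\bar\lambda,\bar b)$ be an optimal compressed dual solution. Complementary slackness gives

$$\bar\lambda_{ad}(S)=\alpha_dr_a+\bar b_{dS}\quad\text{whenever }T_{ay}>0\text{ and }(d,S)\text{ is tight at }y.\tag{9}$$

It also shows that $\sum_d\bar b_{dS_d}$ is constant on $\mathcal R$, because $\pi$ has full support and attains $h(\bar b)$.

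Put $\delta=\bar b-b$. Average (9) with weights $T_{ay}$ and subtract the tight equation at $y$. Since $r^TT=g^T$, we obtain

$$\delta_{dS}=\Big(\sum_aT_{ay}\bar\lambda_{ad}-\lambda_{yd}\Big)(S)\quad\text{whenever }(d,S)\text{ is tight at }y.$$

It follows that $\delta_{d\emptyset}=0$ for all $d$. It also follows that $\delta_0$ agrees with a linear function on the vertices of each $\tau$.

Adjacent simplices share $K$ linearly independent vertices, so their linear functions coincide. Any two simplices in the cube are joined by a chain of adjacent ones. Hence $\delta_{0S}=\omega(S)$ for a single vector $\omega\in\mathbb R^K$.

The sum $\sum_d\delta_{dS_d}$ is constant on $\mathcal R$. Compare the type that takes $d\ge1$ on $S$ with the type that always takes $0$. This gives $\delta_{dS}+\omega(S^c)=\omega([K])$. So $\delta_{dS}=\omega(S)$ for every $d$.

Now suppose $T_{ay}>0$. By (9), the point $(r_a,(\bar\lambda_{ad}-\omega)_d)$ satisfies with equality every constraint of (8) that is tight at $y$. By Step 2, this point equals $y$. Each state $a$ therefore receives mass from at most one outcome, and $m\ge n$.

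**Step 5: distinct values.** Keep $p$ fixed. Choose vectors $g^{(k)}\to g$ with distinct entries, minimum $0$ and maximum $1$. Suppose that each admits a kernel $(T^{(k)},r^{(k)})$ with fewer than $n$ states that preserves the upper bound. After passing to a subsequence, the number of states is constant.

The values $r^{(k)}$ are bounded. To see this, lift the latent law of Step 3. Then move $Y_1$ to the largest value when $S_1=\emptyset$, and move $Y_0$ to the smallest value when $S_0=\emptyset$. The observed law does not change, and the resulting ATE is at least

$$-1+\pi_{1\emptyset}\big(\max r^{(k)}-1\big)+\pi_{0\emptyset}\big(-\min r^{(k)}\big).$$

Both bracketed terms are nonnegative by mean preservation, and both weights are positive. The expression is at most the original upper bound, hence at most $1$. This bounds $r^{(k)}$.

A subsequence now converges to a kernel for $g$ with fewer than $n$ states. By the continuity noted in A.1, it preserves the upper bound, which contradicts Step 4. So some $g^{(k)}$ has the required property. Theorem 1(i) supplies the matching upper bound on the size. ∎

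### A.5 Proofs for Section 4

**Lemma 9.** *Fix a chamber $\Gamma$ and costs $f(S)$ for $S\neq\emptyset$. One basis is optimal for*

$$\max\Big\{\sum_Sf(S)\xi_S:\xi\ge0,\ \sum_S\xi_S1_S=v\Big\}$$

*at every $v\in\Gamma$. In particular, the optimal value is linear on $\Gamma$.*

*Proof.* Take a primal and dual feasible basis at an interior point of $\Gamma$. The facets of the cone generated by this basis lie in hyperplanes spanned by $0/1$ vectors. These hyperplanes miss the interior of $\Gamma$, so the cone contains $\Gamma$. Dual feasibility does not depend on $v$. ∎

**Proof of Theorem 4.** First take $\Pi=\{\pi\}$. The kernel retains the values $0$ and $1$. So the original and compressed upper bounds are the infima of (7) and of its compressed version $\bar{\mathcal D}$, over the same set of $b$.

Within a bin, all the vectors $p_{yd}$ for a given $d$ lie in one chamber. Lemma 9 therefore gives

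$$\bar{\mathcal D}(b)-\mathcal D(b)=\sum_{y,d}\Big[\sum_aT_{ay}\,\phi_d(p_{yd},r_a)-\phi_d(p_{yd},g_y)\Big].\tag{10}$$

By (6), the function $t\mapsto\phi_d(v,t)$ is convex and piecewise linear. Its slopes have the form $\alpha_d\sum_S\xi_S$, where $\|v\|_1/K\le\sum_S\xi_S\le\|v\|_1$.

On an interval of length $\ell$, a convex function whose slopes vary by at most $V$ lies at most $\ell V/4$ below its chord. If $\ell_y$ is the diameter of the bin of $y$, each bracket in (10) is therefore at most

$$\tfrac14\,|\alpha_d|\,(1-1/K)\,\|p_{yd}\|_1\,\ell_y.\tag{11}$$

Since $\sum_{y,d}\|p_{yd}\|_1=K$, we get $\bar{\mathcal D}(b)\le\mathcal D(b)+(K-1)\|\alpha\|_\infty\Delta/4$ for every $b$.

If $\pi$ is incompatible with $p$, then $\inf\mathcal D=-\infty$. Hence $\inf\bar{\mathcal D}=-\infty$, and $\pi$ is incompatible with $Tp$. The lift gives the converse, which proves (i).

If $\pi$ is compatible, taking infima bounds the loss at the upper endpoint. Replacing $\alpha$ by $-\alpha$ does the same at the lower endpoint. For general $\Pi$, the two identified sets are unions of these intervals over the same compatible laws $\pi$. This proves (ii).

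For (iii), fix $b$ and a treatment $d$ with $\alpha_d\ne0$. Let $0<t<1$, and let $\lambda$ be a minimizing vertex in (6). If $(-\alpha_dt,\lambda)$ is not a vertex of $Q(b_d)$, Lemma 8 gives

$$\phi_d(v,t+\epsilon)+\phi_d(v,t-\epsilon)\le2\phi_d(v,t),$$

so there is no kink at $t$. By Lemma 7, all kinks in $(0,1)$ lie in a set of at most $K!$ points, and this set does not depend on $v$.

The groups of the binning rule span disjoint intervals of outcome values. Hence at most $K!$ groups contribute to (10) for this $d$.

Consider one such group. Its largest outcome is retained and contributes nothing. Let $\ell$ be the diameter of the group, and let $w$ be the total mass of its other outcomes. Then $\ell+w$ is the difference between its last and first scores. So $\ell+w\le1/N$ and $\ell w\le1/(4N^2)$.

Using $\|p_{yd}\|_1\le Kw_y$ in (11), the group contributes at most $|\alpha_d|(K-1)/(16N^2)$. Sum over groups and treatments, and conclude as in (ii). ∎

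**Proof of Theorem 5.** Let $g_y=y/(n-1)$ for $0\le y<n$, and let $p_{ydz}=1/(2n)$. For $\rho\in[0,1]$, let $\pi_\rho$ give mass $\rho/2$ each to always-takers and never-takers, and mass $(1-\rho)/2$ to each other type. Every $\pi_\rho$ is compatible with $p$.

Put $\nu_a=n^{-1}\sum_yT_{ay}$. In the compressed program, the always-takers' treated masses $\xi_a$ satisfy $0\le\xi_a\le\nu_a/2$ and sum to $\rho/2$. Each switching type has treated masses $\nu_a/2-\xi_a$. The never-takers' treated outcome is free. As in the trimming bounds of Horowitz & Manski (1995), maximizing gives

$$\bar U(\rho)=\tfrac12-\tfrac12\bar\Lambda(\rho)+\tfrac\rho2\max r,$$

where $\bar\Lambda(\rho)$ is the integral over $[0,\rho]$ of the quantile function of $r$ under $\nu$. This function has at most $m$ affine pieces. So $\bar U$ is affine on some interval $I$ of length $1/m$.

In the same way, $U(\rho)=\frac12-\frac12\Lambda(\rho)+\frac\rho2$, where $\Lambda$ linearly interpolates $(n\rho^2-\rho)/(2(n-1))$ at multiples of $1/n$. This parabola has leading coefficient $A\ge1/2$, and $\Lambda$ exceeds it by an amount between $0$ and $A/(4n^2)$. At the midpoint of $I$, the function $\Lambda$ therefore lies at least $A(m^{-2}-n^{-2})/4$ below its chord.

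On $I$, the loss $\bar U-U$ equals $\Lambda/2$ plus an affine function. By (1) it is nonnegative at the midpoint. At one endpoint it is therefore at least $A(m^{-2}-n^{-2})/8\ge(m^{-2}-n^{-2})/16$. ∎

**Proof of Proposition 6.** We extend the disjoint-support example of Mirzanejad (2026). Since $m<n$, the matrix $T$ has a nonzero null vector. Its entries sum to zero because $T$ is column stochastic. Normalizing its positive and negative parts gives probability vectors $\mu,\nu$ with disjoint supports and $T\mu=T\nu$.

For both treatments, set $p_{yd1}=\mu_y/2$ and $p_{yd2}=\nu_y/2$. An equal mixture of the two switching types produces this law. Disjointness excludes always-takers and never-takers, so both potential outcomes have law $(\mu+\nu)/2$ and the ATE is zero.

After compression the two arms coincide. An equal mixture of always-takers and never-takers is then compatible. Varying their unobserved outcomes moves the ATE over an interval of width $\max r-\min r\ge1$. ∎

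### A.6 Proof of Corollary 2(ii)

A kernel now consists of measurable functions $T_a\ge0$ on $[0,1]$ with $\sum_aT_a(y)=1$ and $\sum_ar_aT_a(y)=y$. The lift and the conditional construction in A.1 apply with measures in place of vectors.

Let $\mu=\sum_{d,z}\Pr(Y\in\cdot\,,D=d\mid Z=z)$, and let $p_d(y)\in[0,1]^K$ be the vector of observed densities with respect to $\mu$. Divide $[0,1]$ into $N$ equal intervals, and divide each interval into cells by the signature of $(p_d(y))_d$. Give each cell two states, valued at the endpoints of its interval, and split its outcomes between them in the mean-preserving way. For any one of the targets, let $U^N$ be the upper bound in this finite model. We claim that

$$U\le U^N\le U+\|\alpha\|_1/N.\tag{12}$$

The first inequality is (1). For the second, take a feasible compressed solution, a cell $G$ and a treatment $d$, and let $\Gamma$ be the corresponding chamber. For $S\neq\emptyset$, let $\xi_S$ be the total mass that the solution places on $S$ at the two states of $G$. Then

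$$\sum_S\xi_S1_S=v:=\int_Gp_d\,d\mu\ \in\Gamma.$$

Each vertex of the polytope $\{\xi\ge0:\sum_S\xi_S1_S=v\}$ uniquely maximizes some cost. By Lemma 9, it comes from a basis that is feasible throughout $\Gamma$. Taking a convex combination of these basic solutions gives a linear map $L$ such that $Lv=\xi$ and, for every $v'\in\Gamma$,

$$Lv'\ge0,\qquad\sum_S(Lv')_S1_S=v'.$$

On $G$, give the event $\{Y_d\in dy,\ S_d=S\}$ the density $(Lp_d(y))_S$. Leave the masses with $S=\emptyset$ at their compressed values. This defines a feasible solution of the original problem with the same $\pi$. All mass stays in its own interval of length $1/N$, which proves (12).

Now apply Theorem 1(i) to the finite model and compose the two kernels. This gives kernels $(T^N,r^N)$ with at most $s(K!)^{HJ}$ states, values in $[0,1]$, and upper bound $U^N$ for each target.

Along a subsequence, the number of states is constant, $r^N\to r$, and each $T_a^N$ converges weakly in $L^2(\mu)$ to some $T_a$. The kernel conditions hold for the limit $\mu$-almost everywhere. Each $r^N$ contains the values $0$ and $1$, so $r$ does too. On the exceptional null set, redefine $T$ by splitting between these two values.

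Weak convergence gives $T^Np\to Tp$. By the continuity noted in A.1 and by (12), $\bar U(Tp)=\lim U^N=U$ for each of the $H$ targets. ∎
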